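\documentclass[10pt, a4paper, notitlepage]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage[small]{titlesec}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\given}{\,|\,}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{Gaussian series priors with inverse gamma scaling can be
inconsistent under sequential designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Gaussian Fourier series priors of regularity $\alpha$ with inverse
gamma scaling, in a correctly specified regression model whose design points may
depend on earlier responses. For $\beta>\alpha+1/2$ we construct a design,
depending only on $\beta$ and the sample size, that is a vanishing perturbation
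of a replicated grid. On this design least squares attains the minimax rate for
$\beta$-smooth functions, but the posterior escapes to infinity in $L^2$. This
happens at every nonzero $\beta$-smooth function if the series is untruncated and
$\alpha>1$, and at every function of smoothness exactly $\beta$ if it is truncated
at a geometric level. Complementary contraction results identify the critical
exponents for the size of the grid and the tail of the hyperprior. We apply the
construction to marginal likelihood estimation of the scale and to a controlled
diffusion.
\end{abstract}

\section{Introduction}

When a Gaussian series is used as a prior for an unknown function, its
multiplicative scale is usually learned from the data. An inverse gamma prior on
the squared scale keeps the computations conjugate, and the series may also be cut
off at a random level, as in \cite{meulen2014}. The result is the prior
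\begin{equation}\label{eq:prior}
\begin{split}
J&\sim\text{geometric or Poisson},\quad\text{or}\quad J=\infty,\\
s^2&\sim\text{inverse gamma},\\
f\given s,J&\sim s\sum_{j\le J}j^{-1/2-\alpha}U_j\psi_j,
\end{split}
\end{equation}
with an orthonormal basis $(\psi_j)$ and independent standard normal $U_j$.

General contraction theorems for series priors, such as that of \cite{shen2015},
ask for tails of exponential type, which the inverse gamma law lacks.
\cite{waaij2017} showed that in white noise and for ergodic scalar diffusions this
does no harm. By measuring entropy only near the true function, they proved that
the truncated prior adapts to every Sobolev smoothness, up to a logarithmic
factor. The untruncated prior is also consistent in white noise, with rates found
by \cite{szabo2013}. One might conclude that tail conditions on the scale are an
artefact of the proofs.

In those models the information in the data is asymptotically nonrandom. The same
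posterior formulas are used, however, when the points at which $f$ is probed
depend on the past, as in sequential experiments and controlled diffusions. The
sampling rule cancels from Bayes' formula, so it is natural to expect the
posterior to behave well as long as the design covers the domain finely enough
for optimal estimation.

In this paper we show that this is false. We work with the Fourier basis and a
smoothness level $\beta>\alpha+1/2$. We take a regular grid of
$K\asymp n^{1/(1+2\beta)}$ nodes, sample every node equally often, and move the
sampling points by a vanishing fraction of the mesh in response to the data. The
rule uses neither the prior nor the true function, and least squares keeps its
minimax rate. Yet the posterior concentrates on a half-space whose $L^2$-distance
from the truth grows faster than any power of $\log n$. For $J=\infty$ and
$\alpha>1$ this occurs at \emph{every} nonzero $\beta$-smooth truth. For geometric
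$J$ it occurs at every truth of smoothness exactly $\beta$. A variant covers all
the hyperpriors of \cite{waaij2017}, Poisson truncation included, at truths of
exact smoothness $\beta>3/2$. That variant uses a coarser design, which depends on
the truth.

We also determine what causes the failure in the first of these results. The
posterior contracts if the feedback is removed. It contracts in spite of feedback
if the grid is finer than the prior's own resolution, or if the density of $s^2$
decays like $\exp(-x^\rho)$ with $\rho>1/(2\alpha)$, whereas the divergence
persists for all $\rho<1/(2\alpha)$. For truncated priors it also suffices to
raise the likelihood to any power in $(0,1)$.

The mechanism is as follows. A flexible prior pays a logarithmic price in log
marginal likelihood for each function value that the data pin down. This Occam
factor is what normally keeps $s$ small. Suitable feedback correlates the $m$
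sampling points near a node with their noise, and a function with a particular
steep slope then gains about $\frac12\log m$ in log-likelihood over the truth. The
gain cancels the Occam factor to first order, but only at scales large enough to
produce the slope. A hyperprior with polynomial tails offers those scales at
almost no cost.

The effect at a single node is classical. Our recursion is of the type of
\cite{robbins1951}, and the spurious slope is the one behind the example of
inconsistent least squares in \cite{lai1982}; see also \cite{lai1979}.
\cite{lattimore2023} gives related lower bounds for linear and kernel regression
with adaptive covariates. \cite{du2025} prove a parametric Bernstein--von Mises
theorem under the Lai--Wei condition, which excludes this effect. What is new
here is that hyperparameter learning turns it into divergence, on a design that
is adequate for the truth and does not depend on it. Gaussian process methods with
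estimated hyperparameters have been studied without noise by \cite{teckentrup2020},
who proves convergence results, and by \cite{bull2011}, whose counterexample
rests on a design that fails to explore. Inconsistent posteriors for specially
constructed priors are well known \citep{barron1999}, as is the protective effect
of tempering \citep{walker2001}. In our example the prior is a standard one and it
is the design that is constructed. We make no claim about the acquisition rules
in everyday use.

Section~\ref{sec:prior} describes the priors and designs and
Section~\ref{sec:main} states the main results. Section~\ref{sec:app} treats two
further statistical settings. The proofs are in Sections~\ref{sec:div}
and~\ref{sec:con}, with auxiliary lemmas in Section~\ref{sec:aux}.

\section{Prior model and designs}\label{sec:prior}

\subsection{Prior model}

Functions are $1$-periodic and $[0,1)$ is viewed as a circle. The basis is
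$\psi_1=1$, $\psi_{2j}(x)=\sqrt2\sin2\pi jx$, $\psi_{2j+1}(x)=\sqrt2\cos2\pi jx$.
Let $\HH_N$ be the span of $\psi_1,\dots,\psi_N$ and $P_N$ the $L^2$-projection
onto it. Let $\HH=\HH_\infty$ be the space with norm
$\|h\|_\HH^2=\sum_jj^{1+2\alpha}\langle h,\psi_j\rangle^2$. We write
$a\lesssim b$ for inequality up to a constant, and $a\asymp b$ if also
$b\lesssim a$. For $\beta>1/2$ put
\[
B^\beta=\{f:\|f-P_Nf\|_2\lesssim N^{-\beta}\}.
\]
This Besov space contains the Sobolev space of order $\beta$. Its elements have
absolutely summable coefficients. They lie in $C^1$ if $\beta>3/2$, and in $\HH$
if $\beta>\alpha+1/2$. We call $f$ \emph{exactly $\beta$-smooth} if
$\|f-P_Nf\|_2\asymp N^{-\beta}$. Almost every draw from an untruncated Gaussian
series of regularity $\beta$ is an example.

Let $\Pi_{J,s}$ be the Gaussian law in the last line of \eqref{eq:prior}. The
prior $\Pi$ mixes these laws over independent $J$ and $s$. We consider two cases.
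\begin{itemize}
\item \emph{Truncated}: $\alpha>0$, and $J$ has a mass function $p$ with
$p(j)\gtrsim e^{-Cj\log j}$ and $\sum_{i>j}p(i)\lesssim e^{-C'j}$ for some
$C,C'>0$. The truncation is of \emph{geometric type} if also
$p(j)\gtrsim e^{-Cj}$.
\item \emph{Untruncated}: $J=\infty$ and $\alpha>1$. Given $s$, this is a periodic
analogue of the Mat\'ern process of order $\alpha$.
\end{itemize}
In both cases $\Pi$ is concentrated on $C^1$. The density $g$ of $s^2$ is always
positive and continuous, with $g(x)\gtrsim e^{-C/x}$ near $0$. We call it
\begin{align*}
\text{\emph{heavy-tailed}}&\quad\text{if } g(x)\gtrsim\exp(-x^\rho)
\text{ near $\infty$, for some }0<\rho<1/(2\alpha),\\
\text{\emph{light-tailed}}&\quad\text{if } g(x)\lesssim\exp(-x^\rho)
\text{ near $\infty$, for some }\rho>1/(2\alpha).
\end{align*}
Inverse gamma densities are heavy-tailed for every $\alpha$, as are all densities
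allowed in \cite{waaij2017}.

\subsection{Designs}

The data $D_n$ consist of $n$ pairs satisfying
\[
Y_i=f_0(X_i)+\xi_i,
\]
with independent standard normal errors. A \emph{design} specifies each $X_i$ as
a measurable function of $Y_1,\dots,Y_{i-1}$. It is \emph{fixed} if these
functions are constant. It is \emph{$K$-balanced} if $n=Km$ and, whatever the
responses, each of the $K$ cells $I_k=[(k-\frac12)/K,(k+\frac12)/K)$ receives
exactly $m$ points. As for ordinary grids, the design may change with $n$. We
denote by $\hat f_N$ the least squares estimator over $\HH_N$.

We now define the \emph{tracking design}. Let $m=\lceil K^\mu\rceil$ for a fixed
$\mu>0$, let $K$ be large, and put
\[
A=\exp\big(\sqrt{\log n}\,\log\log n\big),\qquad w(x)=A\sin2\pi Kx,\qquad
q=\lceil\sqrt{\log n}\,\rceil .
\]
Thus $A$ exceeds every power of $\log n$, while $A=n^{o(1)}$. Sampling proceeds in
stages $l=0,\dots,L$. In stage $l$ we take $m_l$ observations at a single point
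$X_{kl}$ of each cell $I_k$, and call their average $Y_{kl}$. With
$\bar m_l=m_0+\dots+m_l$, the batch sizes are
\[
m_0=q,\qquad m_l=\min\{\lfloor\bar m_{l-1}/q\rfloor,\ m-\bar m_{l-1}\},
\]
until $\bar m_L=m$. Since $\bar m_l\ge(1+1/(2q))\bar m_{l-1}$ for $1\le l<L$, we
have $L\lesssim(\log n)^{3/2}$. Set $X_{k0}=k/K$ and
\[
c_{kl}=\frac1{\bar m_l}\sum_{r\le l}m_r\big(Y_{kr}-w(X_{kr})\big).
\]
For $l\ge1$ let $F_l$ be a continuous function computed from the earlier stages,
called the \emph{forecast}. Then $X_{kl}$ is the leftmost solution of
\begin{equation}\label{eq:design}
w(x)+c_{k,l-1}=F_l(x),\qquad x\in I_k^*=\{x:|x-k/K|\le1/(8K)\},
\end{equation}
and $X_{kl}=k/K$ if there is none. In words, we pretend that on $I_k$ the
regression function is $w$ plus a constant, and we sample where this wrong model
agrees with the forecast. The design is $K$-balanced after each stage, and it has
at most $K\log^2n$ distinct points.

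For $\mu=2\beta$, the \emph{least squares forecast} $F_l$ is $\hat f_N$ computed
from the stages before $l$, with
$N=\lceil(K\bar m_{l-1})^{1/(1+2\beta)}/64\rceil$, and clipped to
$[-\log n,\log n]$. The resulting design depends only on $\beta$ and $K$.

\section{Main results}\label{sec:main}

Limits are taken in probability under $f_0$. The posterior \emph{contracts at rate
$\delta_n$} if $\Pi(\|f-f_0\|_2>C\delta_n\given D_n)\to0$ for some constant $C$.
We say that it \emph{diverges} if
\begin{equation}\label{eq:div}
\sup_{\|u\|_2=1}\Pi\big(f:\langle f-f_0,u\rangle>e^{\sqrt{\log n}}\given D_n\big)\to1 .
\end{equation}
A divergent posterior leaves every $L^2$-ball. Property \eqref{eq:div} cannot be
explained by honest uncertainty between the design points, since the posterior is
nearly certain of a grossly false statement about a linear functional.

\begin{thm}\label{thm:main}
Let $\beta>\alpha+1/2$ and use the tracking design with $\mu=2\beta$ and least
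squares forecasts. For every $f_0\in B^\beta$, all design points lie within
$e^{-\sqrt{\log n}}/K$ of the grid $\{k/K\}$ with probability tending to one, and
\[
\EE_{f_0}\|\hat f_{\lfloor K/16\rfloor}-f_0\|_2^2\lesssim n^{-2\beta/(1+2\beta)} .
\]
Nevertheless, if $g$ is heavy-tailed, the posterior diverges in each of the
following cases:
\begin{enumerate}
\item[(i)] the prior is untruncated ($\alpha>1$) and $f_0\in B^\beta\setminus\{0\}$;
\item[(ii)] the truncation is of geometric type and $f_0$ is exactly
$\beta$-smooth.
\end{enumerate}
\end{thm}

If the design may depend on the truth, then neither Poisson truncation nor a large
value of $\alpha$ gives protection.

\begin{thm}\label{thm:all}
Let the prior be truncated, with any $\alpha>0$ and heavy-tailed $g$. Let $f_0$ be
exactly $\beta$-smooth for some $\beta>3/2$. Then for every sufficiently large
$\mu$ the posterior diverges under the tracking design with forecasts $F_l=f_0$.
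\end{thm}

The proofs of these two theorems are given in Section~\ref{sec:div}. The next
result shows that the grid in Theorem~\ref{thm:main} is about as fine as the grid
of a counterexample can be. Put
\[
\eps_n=\begin{cases}(n/\log n)^{-\beta/(1+2\beta)}&\text{for a truncated prior},\\
n^{-(1+2\alpha)/(4+4\alpha)}&\text{for an untruncated prior}.\end{cases}
\]
For $\beta>\alpha+1/2$ these are the white noise rates of \cite{waaij2017} and
\cite{szabo2013}.

\begin{thm}\label{thm:fine}
Let $\Pi$ be any prior of Section~\ref{sec:prior} and let $f_0\in B^\beta$ with
$\beta>\alpha+1/2$. There is a constant $C_0$ such that the posterior contracts at
rate $\eps_n$ along every sequence of $K$-balanced designs with
$K\ge C_0n\eps_n^2$.
\end{thm}

For geometric truncation, the grid sizes in Theorems~\ref{thm:main}
and~\ref{thm:fine} differ by a logarithmic factor. For an untruncated prior with
heavy-tailed $g$ and a nonzero $f_0\in C^\infty$, Theorem~\ref{thm:main} applies
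with every $\beta>\alpha+1/2$. So with $K\asymp n^a$ nodes, divergence is possible
for all $0<a<1/(2+2\alpha)$ and impossible for $a>1/(2+2\alpha)$.

Finally we keep the grid of Theorem~\ref{thm:main} and vary the other ingredients.

\begin{thm}\label{thm:cure}
Let $\Pi$ be any prior of Section~\ref{sec:prior} and let
$f_0\in B^\beta\setminus\{0\}$ with $\beta>\alpha+1/2$. Consider any sequence of
$K$-balanced designs with $m=\lceil K^{2\beta}\rceil$ and at most $K\log^2n$
distinct points.
\begin{enumerate}
\item[(i)] If $g$ is light-tailed, the posterior contracts at rate $n^{-c}$ for
some $c>0$.
\item[(ii)] If the designs are fixed, the same holds whatever the tail of $g$. For
a truncated prior the rate is $\eps_n$.
\item[(iii)] If the prior is truncated, then for every $\eta\in(0,1)$ the
posterior formed with the $\eta$th power of the likelihood contracts at rate
$\eps_n$.
\end{enumerate}
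\end{thm}

Part (i) and Theorem~\ref{thm:main} identify $1/(2\alpha)$ as the critical tail
exponent for this class of designs. We do not treat the boundary case. By part
(ii), the posterior in Theorem~\ref{thm:main} becomes consistent if we keep the
very same design points and draw the responses afresh. The proofs of
Theorems~\ref{thm:fine} and~\ref{thm:cure} are given in Section~\ref{sec:con}.

\section{Specific statistical settings}\label{sec:app}

\subsection{Gaussian process regression with an estimated scale}

A common alternative to a hyperprior is to choose $\hat s>0$ by maximizing the
marginal likelihood, and to report the posterior mean $\bar f$ for the prior
$\Pi_{\infty,\hat s}$. This estimator fails in the same way.

\begin{cor}\label{cor:mle}
Let $\alpha>1$, $\beta>\alpha+1/2$ and $f_0\in B^\beta\setminus\{0\}$. Under the
design of Theorem~\ref{thm:main}, with probability tending to one, a maximizer
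$\hat s$ exists and every maximizer gives
$\|\bar f-f_0\|_2>e^{\sqrt{\log n}}$.
\end{cor}

The proof is in Section~\ref{sec:mle}.

\subsection{Estimating the drift of a controlled diffusion}

Suppose that we observe, for $t\in[0,n]$, a weak solution of
\[
d\tilde X_t=\big(f_0(\tilde X_t)+G(z_t-\tilde X_t)\big)\,dt+dW_t,\qquad\tilde X_0=0 .
\]
The control steers the state towards a set point $z_t$ with gain $G$. Put
$\tilde Y_t=\tilde X_t-\int_0^tG(z_v-\tilde X_v)\,dv$. On $(i-1,i]$ let $z_t$ be
the $i$th point of the design of Theorem~\ref{thm:main}, computed from the
responses $\tilde Y_j-\tilde Y_{j-1}$, $j<i$.

\begin{cor}
Let $g$ be heavy-tailed and let $\Pi$ and $f_0$ be as in case (i) or (ii) of
Theorem~\ref{thm:main}. There are numbers $G_n$, which may depend on $\Pi$ and
$f_0$, such that for gains $G\ge G_n$ the posterior for the drift diverges.
\end{cor}

\begin{proof}
Fix $n$. The paths of $\tilde X$ and $\tilde Y$ determine each other. Let
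$\mathbb Q$ be the law under which $\tilde Y$ is a Brownian motion. For
noninteger $t$,
\[
\tilde X_t=\int_0^tGe^{-G(t-v)}z_v\,dv+\int_0^te^{-G(t-v)}\,d\tilde Y_v\to z_t
\]
in $\mathbb Q$-probability as $G\to\infty$. By Girsanov's theorem, the law of
$\tilde Y$ under a continuous periodic drift $f$ has $\mathbb Q$-density
$\exp(\int f(\tilde X)\,d\tilde Y-\frac12\int f^2(\tilde X)\,dt)$. This converges
in probability to the same expression with $z$ in place of $\tilde X$, which is
the regression likelihood. All these densities have mean one. Hence they converge
in $L^1(\mathbb Q)$, and by dominated convergence in $L^1(\mathbb Q\times\Pi)$.
It follows that the law of $\tilde Y$ under $f_0$ converges in total variation,
and that the total variation distance between the two posteriors tends to zero in
probability. Choose $G_n$ to make these errors at most $1/n$ and apply
Theorem~\ref{thm:main}.
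\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:all}}\label{sec:div}

\subsection{Likelihood identities}

This subsection applies to any $K$-balanced design. We write ``whp'' for ``with
probability tending to one under $f_0$'', and $K'=\lfloor K/16\rfloor$. Define
\[
\|h\|_X^2=\sum_{i\le n}h(X_i)^2,\qquad |h|_K^2=\frac1K\sum_k\sup_{I_k}h^2 ,
\]
so that $\|h\|_2\le|h|_K$ and $\|h\|_X\le\sqrt n|h|_K$. The log-likelihood ratio
against $f_0$ is $\ell=M-V/2$, where
\[
M(f)=\sum_i\xi_i(f-f_0)(X_i),\qquad V(f)=\|f-f_0\|_X^2 .
\]
Since $X_i$ is determined by the past, $\EE_{f_0}e^{tM(f)-t^2V(f)/2}=1$ for all
$t$. Let $Z=\int e^\ell d\Pi$ and $Z_{J,s}=\int e^\ell d\Pi_{J,s}$. By Markov's
inequality, nonrandom sets $\mathcal B_n$ of values of $(f,J,s)$ satisfy
\begin{equation}\label{eq:rm}
Z\ge e^{-r_n}\text{ whp and }e^{r_n}\Pi(\mathcal B_n)\to0
\quad\Longrightarrow\quad\Pi(\mathcal B_n\given D_n)\to0 .
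\end{equation}
Let $\Gamma_{J,s}$ be the covariance matrix of $(f(X_i))_{i\le n}$ under
$\Pi_{J,s}$, with the realized design points held fixed. Completing the square
gives, for $\eta>0$,
\begin{equation}\label{eq:gauss}
\log\int e^{\eta\ell}d\Pi_{J,s}
=\max_{h\in\HH_J}\Big\{\eta\ell(h)-\frac{\|h\|_\HH^2}{2s^2}\Big\}
-\frac12\log\det(I+\eta\Gamma_{J,s}).
\end{equation}
For $\eta=1$ the maximizer is the posterior mean given $(J,s)$. The formula also
holds with $-V/2$ in place of $\ell$. Finally, for $\eta\in(0,1)$ and
$t=\sqrt\eta$ we have $\eta\ell=t(tM-t^2V/2)-(1-t)\eta V/2$. H\"older's and
Markov's inequalities therefore give
\begin{equation}\label{eq:holder}
\int_{\mathcal B}e^{\eta\ell}d\Pi\le
O_P(1)\Big(\int_{\mathcal B}e^{-\eta V/2}d\Pi\Big)^{1-\sqrt\eta},
\end{equation}
simultaneously for all $\mathcal B$, including sets that depend on the data.

\subsection{Movement of the design points}

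For the rest of this section the design is that of Theorem~\ref{thm:main} or
Theorem~\ref{thm:all}. Put $h_0=P_Kf_0$ in the first case and $h_0=f_0$ in the
second. By Bernstein's inequality and Lemma~\ref{lem:samp}(ii),
\begin{equation}\label{eq:h0}
\|h_0\|_\infty\lesssim1,\qquad\|h_0'\|_\infty\lesssim K,\qquad V(h_0)\lesssim K .
\end{equation}
Write $Y_{kl}=f_0(X_{kl})+m_l^{-1/2}\zeta_{kl}$, where the $\zeta_{kl}$ are
independent standard normal. Put $d_{k0}=0$, $d_{kl}=(f_0-F_l)(X_{kl})$ for
$l\ge1$, and
\[
e_{kl}=d_{kl}+m_l^{-1/2}\zeta_{kl},\qquad\gamma_l=m_l/\bar m_l .
\]
The $d_{kl}$ depend only on the stages before $l$, and
\begin{equation}\label{eq:fore}
\EE_{f_0}\sum_{k,l}m_ld_{kl}^2\lesssim K .
\end{equation}
This is trivial if $F_l=f_0$. For least squares forecasts, clipping does not
increase the error once $\|f_0\|_\infty\le\log n$. Lemma~\ref{lem:ls} and
$\bar m_l\le2\bar m_{l-1}$ then bound the left side by a multiple of
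\[
\sum_{l\ge1}Km_l(K\bar m_{l-1})^{-2\beta/(1+2\beta)}\lesssim n^{1/(1+2\beta)}\lesssim K .
\]
For $l\ge1$ we have
$\frac q{q+1}\log(\bar m_l/\bar m_{l-1})\le\gamma_l\le\log(\bar m_l/\bar m_{l-1})$.
Hence
\begin{equation}\label{eq:gamma}
\sum_l\gamma_l=\log m+O(\sqrt{\log n}).
\end{equation}
From now on $K$ is large and we work on the event $\max|\zeta_{kl}|\le\log n$,
which holds whp. On this event $|\zeta|^2=\sum\zeta_{kl}^2\le K\log^4n$.

\begin{lem}\label{lem:move}
Equation \eqref{eq:design} has a solution at every stage, $|c_{kl}|\le\log^3n$ and
$|X_{kl}-k/K|\le\log^3n/(AK)$. Moreover, there are random points
$\theta_k\in I_k^*$ such that
\[
S:=\sum_{k,l}m_l(X_{kl}-\theta_k)^2=O_P\Big(\frac{\log n}{A^2K}\Big).
\]
\end{lem}

\begin{proof}
On $I_k^*$ the function $w$ increases from $-A/\sqrt2$ to $A/\sqrt2$, with
$w'\ge4AK$. Since $|F_l|\le\log n$, equation \eqref{eq:design} is solvable whenever
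$|c_{k,l-1}|\le\log^3n$. Its solution then obeys the stated bound, and
\begin{equation}\label{eq:rec}
Y_{kl}-w(X_{kl})-c_{k,l-1}=e_{kl},\qquad c_{kl}=c_{k,l-1}+\gamma_le_{kl}.
\end{equation}
As $|c_{k0}|\le2\log n$ and $|e_{kl}|\le3\log n$, induction gives
$|c_{kl}|\le3(l+1)\log n\le\log^3n$.

Let $\theta_k\in I_k^*$ solve $(w-h_0)(\theta_k)=-c_{kL}$. By \eqref{eq:design}
and \eqref{eq:rec},
\[
(w-h_0)(X_{kl})-(w-h_0)(\theta_k)=(f_0-h_0)(X_{kl})-d_{kl}+\sum_{r\ge l}\gamma_re_{kr}.
\]
This also holds for $l=0$, because $w(X_{k0})=0$, $c_{k0}=Y_{k0}$ and
$\gamma_0=1$. By \eqref{eq:h0} the left side has absolute value at least
$AK|X_{kl}-\theta_k|$. We have $\sum_{r\ge l}m_r/\bar m_r^2\le2/\bar m_l$. Using
independence for the $\zeta_{kr}$ and Cauchy--Schwarz for the $d_{kr}$, we get
\[
\EE_{f_0}\Big(\sum_{r\ge l}\gamma_re_{kr}\Big)^2
\le\frac4{\bar m_l}\Big(1+\EE_{f_0}\sum_rm_rd_{kr}^2\Big).
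\]
Multiply by $m_l$ and sum over $k$ and $l$. With
\eqref{eq:h0}--\eqref{eq:gamma} this yields $A^2K^2S=O_P(K\log n)$.
\end{proof}

Together with Lemma~\ref{lem:ls}, this proves the assertions of
Theorem~\ref{thm:main} about the design points and least squares.

\subsection{Cancellation of the Occam factor}

Put $\lambda=K\log A$, so that $K\sqrt{\log n}=o(\lambda)$. Let $J_*=4K$ and
$p_*=p(4K)$ for a truncated prior, and $J_*=\infty$ and $p_*=1$ for an
untruncated one.

\begin{lem}\label{lem:lower}
Let $x_*=A^2K^{2\alpha}/\sqrt{\log n}$. Uniformly in $s^2\in[x_*,2x_*]$,
\[
\log Z_{J_*,s}\ge-(1+o_P(1))\lambda .
\]
If $g$ is heavy-tailed, then $\log Z\ge\log p_*-(1+o_P(1))\lambda$.
\end{lem}

\begin{proof}
We bound the two terms of \eqref{eq:gauss} with $\eta=1$.

\emph{The gain in likelihood.} Note that
$2\ell(f)=|\zeta|^2-\sum_{k,l}m_l(Y_{kl}-f(X_{kl}))^2$. The updating formula for a
weighted sum of squares about the mean, combined with \eqref{eq:rec}, gives
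\[
R:=\sum_{k,l}m_l\big(Y_{kl}-w(X_{kl})-c_{kL}\big)^2=\sum_{k,l}(1-\gamma_l)m_le_{kl}^2 .
\]
Expand $m_le_{kl}^2=\zeta_{kl}^2+2\sqrt{m_l}d_{kl}\zeta_{kl}+m_ld_{kl}^2$. The
middle terms are martingale differences, so by \eqref{eq:fore} the last two terms
contribute $O_P(K)$. The variance of $\sum\gamma_l\zeta_{kl}^2$ is $O(K\log n)$.
Hence by \eqref{eq:gamma},
\[
|\zeta|^2-R=\sum_{k,l}\gamma_l\zeta_{kl}^2+O_P(K)=K\log m+O_P(K\sqrt{\log n}).
\]

Next we interpolate the constants $c_{kL}$. The Fej\'er kernel
\[
\varphi(x)=\Big(\frac{\sin2\pi Kx}{2K\sin\pi x}\Big)^2
\]
has its translates in $\HH_{4K}$. It satisfies $\varphi(0)=1$ and
$\varphi(x)\le1\wedge(4Kx)^{-2}$ for $|x|\le1/2$. Points $\theta_k$ whose indices
are $r$ apart on the circle are at distance at least $3r/(4K)$. So the matrix
$(\varphi(\theta_k-\theta_{k'}))$ has off-diagonal row sums at most
$2\sum_r(3r)^{-2}<1/2$, and its inverse has $\ell^\infty$-norm at most $2$. We
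obtain $h_1\in\HH_{4K}$ with $h_1(\theta_k)=c_{kL}$ and
$\|h_1\|_\infty\lesssim\log^3n$. Bernstein's inequality gives
$\|h_1'\|_\infty\lesssim K\log^3n$, whence
\[
\sum_{k,l}m_l\big(h_1(X_{kl})-c_{kL}\big)^2\le\|h_1'\|_\infty^2S=O_P(KA^{-2}\log^7n).
\]
Since $R=O_P(K\log^4n)$, replacing $c_{kL}$ by $h_1(X_{kl})$ changes $R$ by
$o_P(K)$. Thus $h=w+h_1\in\HH_{4K}$ satisfies
\begin{equation}\label{eq:gain}
\ell(h)=\frac K2\log m+O_P(K\sqrt{\log n}),\qquad
\frac{\|h\|_\HH^2}{s^2}\lesssim\frac{K^{1+2\alpha}A^2}{x_*}=K\sqrt{\log n}.
\end{equation}

\emph{The determinant.} Let $\tilde f=\sum_{j\le J_*}\sigma_jU_j\psi_j$ with
$\sigma_j^2=s^2(j\vee K)^{-1-2\alpha}$, and let $\tilde\Gamma$ be its covariance
matrix at the design points. As a function of any one coefficient variance,
$\det(I+\Gamma)$ is affine with nonnegative coefficients. Therefore
\[
\det(I+\Gamma_{J_*,s})\le(K^K/K!)^{1+2\alpha}\det(I+\tilde\Gamma)
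\le e^{(1+2\alpha)K}\det(I+\tilde\Gamma).
\]
Split $\tilde f(X_{kl})$ into $\tilde f(\theta_k)$ and
$\tilde f(X_{kl})-\tilde f(\theta_k)$, and let $\Gamma',\Gamma''$ be the
corresponding $n\times n$ covariance matrices. Then
$\tilde\Gamma\le2\Gamma'+2\Gamma''$, the rank of $\Gamma'$ is at most $K$, and
\[
\tr\Gamma'\le2n\sum_j\sigma_j^2\lesssim nA^2,\qquad
\tr\Gamma''\lesssim S\sum_{j\le J_*}j^2\sigma_j^2\lesssim Ss^2K^{2-2\alpha}
=O_P(K\sqrt{\log n}).
\]
For $J_*=\infty$ the bound on the last sum uses $\alpha>1$. By concavity of
$\log\det$,
\[
\log\det(I+\tilde\Gamma)\le K\log\Big(1+\frac{2\tr\Gamma'}K\Big)+2\tr\Gamma''
\le K\log m+2\lambda+O_P(K\sqrt{\log n}).
\]
Insert these bounds and \eqref{eq:gain} into \eqref{eq:gauss}. The terms
$\frac K2\log m$ cancel, which proves the first claim. For heavy-tailed $g$ the
interval $[x_*,2x_*]$ has mass $\gtrsim\exp(-(2x_*)^\rho)=e^{-o(K)}$, since
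$2\alpha\rho<1$. This proves the second.
\end{proof}

Only steep functions can collect such a gain.

\begin{lem}\label{lem:steep}
Whp, $\ell(f)\le\lambda+A^{-1}|f'|_K\log^3n$ for all $f\in C^1$.
\end{lem}

\begin{proof}
Identify a function $h$ with the vector $(\sqrt{m_l}h(X_{kl}))_{k,l}$, and use the
Euclidean inner product. Let $Q$ project onto the nonrandom $K$-dimensional space
of vectors $(\sqrt{m_l}a_k)_{k,l}$. Maximizing over the component of $f-f_0$ in
this space gives
\[
\ell(f)\le\tfrac12|Q\zeta|^2+\langle(I-Q)(h_0-f_0),\zeta\rangle
+\langle(I-Q)(f-h_0),\zeta\rangle .
\]
The first term is $O_P(K)$. So is the second, which is at most
$|M(h_0)|+V(h_0)^{1/2}|Q\zeta|$. Let $S_k=\sum_lm_l(X_{kl}-\theta_k)^2$. The $k$th
block of $(I-Q)(f-h_0)$ has norm at most $S_k^{1/2}\sup_{I_k}|f'-h_0'|$, and the
$k$th block of $\zeta$ has norm at most $\log^2n$. By Cauchy--Schwarz the third
term is at most
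\[
\sqrt{KS}\,|f'-h_0'|_K\log^2n=O_P(A^{-1}\log^{5/2}n)\,|f'-h_0'|_K .
\]
The claim follows because $|h_0'|_K\lesssim K$ and $K=o(\lambda)$.
\end{proof}

\subsection{Divergence of the posterior}

Let $N_1=\lceil KA^{1/4}\rceil$ and define two convex subsets of $C^1$,
\[
\mathcal L=\{f:\ell(f)\ge2\lambda\},\qquad
\mathcal T=\Big\{f:|(f-P_{N_1}f)'|_K\le\frac{AK}{2\log^3n}\Big\}.
\]
By Lemmas~\ref{lem:steep} and~\ref{lem:samp}(i), whp every
$f\in\mathcal L\cap\mathcal T$ satisfies
\[
\frac{AK}{2\log^3n}\le|(P_{N_1}f)'|_K\lesssim(N_1/K)^{1/2}N_1\|f\|_2\lesssim KA^{3/8}\|f\|_2 .
\]
Hence whp
\begin{equation}\label{eq:far}
\|f-f_0\|_2\ge\sqrt A>e^{\sqrt{\log n}}\qquad\text{for all }f\in\mathcal L\cap\mathcal T .
\end{equation}
A convex set at distance at least $\sqrt A$ from $f_0$ lies in a half-space
$\{\langle f-f_0,u\rangle\ge\sqrt A\}$ with $\|u\|_2=1$. To obtain \eqref{eq:div}
it therefore suffices to show that $\mathcal L$ and $\mathcal T$ have posterior
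mass tending to one.

\emph{The set $\mathcal L$.} We claim that for large $K$
\begin{equation}\label{eq:D}
D:=-\log\int e^{-V/8}d\Pi\ge8\lambda+2\log(1/p_*).
\end{equation}
Granting this, \eqref{eq:holder} with $\eta=1/4$ and Lemma~\ref{lem:lower} give
\[
\int_{\mathcal L^c}e^\ell d\Pi\le e^{3\lambda/2}\int e^{\ell/4}d\Pi
\le O_P(1)\,p_*e^{-5\lambda/2}=o_P(Z),
\]
as required. To prove \eqref{eq:D}, let $\kappa=(\mu-1-2\alpha)/2$. This is
positive in Theorem~\ref{thm:main}, and for large $\mu$ in Theorem~\ref{thm:all}.
Let $N\le K'$. Apply Lemma~\ref{lem:mass} to the components with $J\ge N$ and
Lemma~\ref{lem:samp}(iv) to those with $J<N$. This gives
\[
D\ge\min\Big\{\frac\kappa2N\log K,\ \frac n{16}\big(\|f_0-P_Nf_0\|_2-C_1K^{-\beta}\big)_+^2\Big\},
\]
where the second entry is absent for an untruncated prior.

In Theorem~\ref{thm:main}(i) take $N=K'$. Then $D\gtrsim K\log K$, while
$\lambda=o(K\log K)$ and $p_*=1$.

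In Theorem~\ref{thm:main}(ii) take $N=\lfloor K(\log K)^{-1/(1+2\beta)}\rfloor$.
Both entries are then of order $K(\log K)^{2\beta/(1+2\beta)}$. Since
$\beta>1/2$, this is of larger order than both $\lambda$ and $\log(1/p_*)=O(K)$.

In Theorem~\ref{thm:all} take $N=\lfloor c_0K\rfloor$, with $c_0\le1/16$ so small
that $\|f_0-P_Nf_0\|_2\ge2C_1K^{-\beta}$. For $\mu>2\beta$ the second entry is of
larger order than $K\log K$, so $D\ge\kappa c_0K\log K/3$. Also
$\log(1/p_*)\le C_2K\log K$. The constants $c_0$ and $C_2$ do not depend on $\mu$,
so \eqref{eq:D} holds for all large $\mu$.

\emph{The set $\mathcal T$.} By Lemma~\ref{lem:lower}, $Z\ge e^{-CK\log n}$ whp.
For a truncated prior, $\Pi(\mathcal T^c)\le\Pi(J>N_1)\lesssim e^{-C'KA^{1/4}}$
and \eqref{eq:rm} applies.

For an untruncated prior put $\nu=(\alpha-1)/8$ and $s_1=K^\alpha A^{1+\nu}$, so
that
\begin{equation}\label{eq:s1}
s_1N_1^{1-\alpha}\le KA^{1-\nu}.
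\end{equation}
Lemma~\ref{lem:tail}(ii) with $t=\log n$ gives
$\Pi(\mathcal T^c,\,s\le s_1)\le e^{-K\log^2n}$, and \eqref{eq:rm} disposes of this
set. To exclude $s>s_1$ we use stage $0$, which involves no feedback. The
functions $\psi_1,\dots,\psi_{K-1}$ are orthonormal for the uniform measure on the
grid. So the covariance matrix of $\Pi_{\infty,s}$ at the stage $0$ points has
$K-1$ eigenvalues of size at least $s^2K^{-2\alpha}$. The conditional expectation
of $Z_{\infty,s}$ given stage $0$ is the marginal likelihood ratio of that stage
alone. By \eqref{eq:gauss},
\begin{equation}\label{eq:stage0}
\EE_{f_0}[Z_{\infty,s}\given\text{stage }0]\le
\exp\Big(\tfrac12\sum_k\zeta_{k0}^2\Big)(sK^{-\alpha})^{-(K-1)} .
\end{equation}
By Markov's inequality, the scales $s>s_1$ contribute at most
$\exp(-(1+\nu+o_P(1))\lambda)$ to $Z$. This is $o_P(Z)$ by Lemma~\ref{lem:lower},
and both theorems are proved. \qed

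\subsection{Proof of Corollary \ref{cor:mle}}\label{sec:mle}

Write $Z_s=Z_{\infty,s}$. By Lemma~\ref{lem:lower},
$\sup_s\log Z_s\ge-(1+o_P(1))\lambda$. We also have
\begin{equation}\label{eq:crude}
\ell(f)\le|\zeta|^2-V(f)/4\le K\log^4n-V(f)/4 .
\end{equation}
The continuous function $Z_s$ tends to $0$ as $s\to\infty$ and to $e^{\ell(0)}$ as
$s\to0$. Since $V(0)\gtrsim n$, a maximizer exists whp.

By \eqref{eq:gauss}, $Z_{s'}\ge Z_s/e$ for $s\le s'\le se^{1/n}$. Together with
\eqref{eq:stage0} this gives
\[
\sup_{s\ge s_1}Z_s\le en\int_{s_1}^\infty Z_s\,\frac{ds}s\le\exp\big(-(1+\nu+o_P(1))\lambda\big).
\]
So whp $\hat s\le s_1$ and, by \eqref{eq:gauss},
\begin{equation}\label{eq:fbar}
2\ell(\bar f)\ge-4\lambda+\|\bar f\|_\HH^2/\hat s^2+\log\det(I+\Gamma_{\infty,\hat s}).
\end{equation}
In particular $V(\bar f)=o(n)$ by \eqref{eq:crude}. Lemma~\ref{lem:mass} with
$N=K'$ now shows that the right side of \eqref{eq:fbar} is $\gtrsim K\log K$, so
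$\bar f\in\mathcal L$. Moreover \eqref{eq:crude} and \eqref{eq:fbar} give
$\|\bar f\|_\HH\lesssim s_1\sqrt K\log^2n$. Hence $\bar f\in\mathcal T$ by
Lemma~\ref{lem:samp}(iii) and \eqref{eq:s1}. Apply \eqref{eq:far}. \qed

\section{Proof of Theorems \ref{thm:fine} and \ref{thm:cure}}\label{sec:con}

Throughout this section $f_0\in B^\beta\subset\HH$.

\subsection{Marginal likelihood and tests}

Under the assumptions of either theorem,
\begin{equation}\label{eq:Zlow}
Z\ge e^{-Cn\eps_n^2}\quad\text{whp},
\end{equation}
with $C$ independent of the designs. To see this, use \eqref{eq:gauss} and the
bound
\[
\log\det(I+\Gamma_{J,s})\le\sum_{j\le J}\log(1+2ns^2j^{-1-2\alpha}),
\]
which is Hadamard's inequality in coefficient space. For a truncated prior take
$J=\lceil(n/\log n)^{1/(1+2\beta)}\rceil\le K$, $s\in[1,2]$ and $h=P_Jf_0$. Then
$V(h)$ and $\EE_{f_0}M(h)^2$ are $O(n\eps_n^2)$ by Lemma~\ref{lem:samp}(ii). So
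are the log-determinant and $\log(1/p(J))$. The same argument bounds
$\int e^{\eta\ell}d\Pi$. For an untruncated prior take $h=f_0$ and
$s^2\in[1/r,2/r]$, with $r=n\eps_n^2=n^{1/(2+2\alpha)}$. The log-determinant is
$\lesssim(n/r)^{1/(1+2\alpha)}=r$, and the interval has prior mass at least
$e^{-Cr}$.

As in \cite{gine2011}, we build tests from an estimator. For $N\le K'$ let
\[
\mathcal S_N=\{f:|f-P_Nf|_K\le\|f-f_0\|_2/12\}.
\]

\begin{lem}\label{lem:test}
Suppose $r_n\to\infty$ and $Z\ge e^{-r_n}$ whp. Put
$\delta_n=\sqrt{(N+r_n)/n}+N^{-\beta}$. Then for $C$ large enough,
$\Pi(f\in\mathcal S_N:\|f-f_0\|_2>C\delta_n\given D_n)\to0$.
\end{lem}

\begin{proof}
For large $C$ and every continuous $f$, Lemma~\ref{lem:ls} gives
\[
\|\hat f_N-f\|_2\le3|f-P_Nf|_K+C\delta_n/4
\]
with $\PP_f$-probability at least $1-e^{-2r_n}$. So the test
$\phi=1\{\|\hat f_N-f_0\|_2>C\delta_n/2\}$ errs with probability at most
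$e^{-2r_n}$ under $f_0$, and under every $f$ in the set $\mathcal B$ in question.
Hence $\phi=0$ whp, and
$\EE_{f_0}(1-\phi)\int_{\mathcal B}e^\ell d\Pi\le e^{-2r_n}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fine}}

We show that $\Pi(\mathcal S_N^c)\lesssim e^{-cN}$ for $N\le K'$, with $c>0$
independent of $K$. For a truncated prior this follows from
$\HH_N\subset\mathcal S_N$. For an untruncated prior, Lemma~\ref{lem:tail}(i) and
Anderson's inequality give, for all $s>0$ and integers $i\ge1$,
\begin{align*}
\Pi_{\infty,s}(\mathcal S_N^c)&\le e^{-N}+\Pi_{\infty,s}(\|f\|_2\le12CsN^{-\alpha})\\
&\le e^{-N}+\PP\big(\chi_i^2\le144C^2(i/N)^{2\alpha}i\big).
\end{align*}
If $i$ is a small enough multiple of $N$, the last term is at most
$\PP(\chi^2_i\le i/2)\le e^{-i/16}$.

Now take $N=\lceil C_0n\eps_n^2/32\rceil\le K'$ with $C_0$ large. By
\eqref{eq:Zlow} and \eqref{eq:rm} the posterior concentrates on $\mathcal S_N$.
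Lemma~\ref{lem:test} completes the proof, since $N^{-\beta}\lesssim\eps_n$. \qed

\subsection{Proof of Theorem \ref{thm:cure}}

Here $Z\ge e^{-CK\log^3n}$ whp. For a truncated prior this follows from
\eqref{eq:Zlow}, because $n\eps_n^2=o(K\log K)$. For an untruncated prior, use
\eqref{eq:gauss} with $h=f_0$ and $s\in[1,2]$, noting that $\Gamma_{\infty,s}$ has
rank at most $K\log^2n$ and trace $O(n)$.

\emph{Part (i).} Suppose that for some $\delta>0$
\begin{equation}\label{eq:ssmall}
\Pi(s>K^{\alpha-\delta}\given D_n)\to0 .
\end{equation}
By Lemma~\ref{lem:tail}(i) with $N=K'$ and $t=K^{\delta/2}$, and by \eqref{eq:rm},
the posterior then concentrates on $\{|f-P_{K'}f|_K\le CK^{-\delta/2}\}$. Every
such $f$ lies in $\mathcal S_{K'}$ or within $12CK^{-\delta/2}$ of $f_0$.
Lemma~\ref{lem:test} therefore gives a polynomial rate. For light-tailed $g$,
choose $\delta$ with $2\rho(\alpha-\delta)>1$. Then \eqref{eq:ssmall} follows from
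\eqref{eq:rm}.

\emph{Part (ii), untruncated prior.} We verify \eqref{eq:ssmall}. Let $t\in[1,2]$,
$s\ge4$ and $a=s^2/t^2\ge4$. Let $\tau_i$ be the nonzero eigenvalues of the
nonrandom matrix $\Gamma_{\infty,t}$. Along the corresponding eigenvectors the
responses have independent coordinates $y_i\sim N(v_i,1)$, with
$\sum v_i^2/\tau_i\le\|f_0\|_\HH^2$. Writing
$b_i=(1+\tau_i)^{-1}-(1+a\tau_i)^{-1}$, we have
\[
\frac{Z_{\infty,s}}{Z_{\infty,t}}=\prod_i\Big(\frac{1+\tau_i}{1+a\tau_i}\Big)^{1/2}e^{b_iy_i^2/2}.
\]
Taking expectations,
\[
\EE_{f_0}\frac{Z_{\infty,s}}{Z_{\infty,t}}
=\prod_i\Big(1+\frac{(a-1)\tau_i^2}{(1+\tau_i)^2}\Big)^{-1/2}
\exp\Big(\frac{b_iv_i^2}{2(1-b_i)}\Big).
\]
Now $b_i/(1-b_i)\le1/\tau_i$, and by Lemma~\ref{lem:samp}(i) at least $K'$ of the
$\tau_i$ are at least $nK^{-1-2\alpha}/2\ge1$. So the expectation is
$\lesssim(7/4)^{-K'/2}$, uniformly in $s$ and $t$. By Jensen's inequality, $1/Z$
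is at most a constant times the prior average of $1/Z_{\infty,t}$ over
$t\in[1,2]$. Hence $\EE_{f_0}\Pi(s\ge4\given D_n)\to0$.

\emph{Part (ii), truncated prior.} By \eqref{eq:rm} and \eqref{eq:Zlow}, the
posterior concentrates on $J\le N_2=\lceil Cn\eps_n^2\rceil$ for large $C$. For
$f\in\HH_{N_2}$ the vectors $((f-f_0)(X_i))_i$ lie in a nonrandom space of
dimension at most $N_2+1$. So whp $\ell\le N_2$ on $\HH_{N_2}$. By
\eqref{eq:holder} and Lemma~\ref{lem:mass},
\[
\int_{K'<J\le N_2}e^\ell d\Pi\le e^{N_2}\int_{J>K'}e^{\ell/4}d\Pi
\le O_P(1)\,e^{N_2-cK\log K}=o_P(Z).
\]
Thus the posterior concentrates on $\HH_{K'}\subset\mathcal S_{K'}$, and
Lemma~\ref{lem:test} gives the rate $\eps_n$.

\emph{Part (iii).} The normalizing constant is at least $e^{-Cn\eps_n^2}$ whp. By
\eqref{eq:holder} and Lemma~\ref{lem:mass}, the set $\{J>K'\}$ contributes
$O_P(e^{-cK\log K})$ to it, which is negligible. By \eqref{eq:holder}, so is the
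contribution of $\{V>C'n\eps_n^2\}$ for large $C'$. On the remaining set
$\|f-f_0\|_2\lesssim\eps_n$ by Lemma~\ref{lem:samp}(iv). \qed

\section{Auxiliary lemmas}\label{sec:aux}

In this section the design is an arbitrary $K$-balanced one. The first part of the
next lemma is the large sieve argument of \cite{gallagher1967}.

\begin{lem}\label{lem:samp}
\begin{enumerate}
\item[(i)] For $h\in\HH_N$ we have $\|h'\|_2\le\pi N\|h\|_2$ and
$|h|_K^2\le(1+2\pi N/K)\|h\|_2^2$. If $N\le K'$, then also
$\frac12n\|h\|_2^2\le\|h\|_X^2\le\frac32n\|h\|_2^2$.
\item[(ii)] If $b>1/2$ and $N\le K$, then
$|f-P_Nf|_K\lesssim N^{-b}\sup_jj^b\|f-P_jf\|_2$.
\item[(iii)] If $\alpha>1$ and $N\ge K$, then
$|(f-P_Nf)'|_K\lesssim K^{-1/2}N^{1-\alpha}\|f\|_\HH$.
\item[(iv)] For $f_0\in B^\beta$ there is a constant $C_1>0$, depending only on
$f_0$ and $\beta$, such that $\|h-f_0\|_2\le\sqrt{2V(h)/n}+C_1K^{-\beta}$ for all
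$h\in\HH_{K'}$.
\end{enumerate}
\end{lem}

\begin{proof}
The bound on $h'$ follows from Parseval's identity. For any points $x_k\in I_k$ we
have $|h(x_k)^2-K\int_{I_k}h^2|\le2\int_{I_k}|hh'|$. Summing over $k$,
\[
\Big|\frac1K\sum_kh(x_k)^2-\|h\|_2^2\Big|\le\frac{2\pi N}K\|h\|_2^2,
\]
which gives (i). For (ii) and (iii), split $f-P_Nf$ into the blocks
$f_r=(P_{2^{r+1}N}-P_{2^rN})f$, $r\ge0$. By (i) we have
$|f_r|_K\lesssim2^{r/2}\|f_r\|_2$ in case (ii), and
$|f_r'|_K\lesssim K^{-1/2}(2^rN)^{1-\alpha}\|f\|_\HH$ in case (iii). Sum over $r$.
For (iv), apply (i) to $h-P_{K'}f_0$ and (ii) to $f_0$.
\end{proof}

\begin{lem}\label{lem:tail}
There is a constant $C$, depending only on $\alpha$, such that for all
$J\le\infty$, $s>0$ and $t\ge1$ the following hold.
\begin{enumerate}
\item[(i)] If $N\le K$, then $\Pi_{J,s}(|f-P_Nf|_K>CstN^{-\alpha})\le e^{-Nt^2}$.
\item[(ii)] If $\alpha>1$ and $N\ge K\ge2$, then
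\[
\Pi_{J,s}\big(|(f-P_Nf)'|_K>CstN^{1-\alpha}\sqrt{\log N}\big)\le e^{-Kt^2}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
We use two facts from \citet[Chapter 2]{gine2016}. By Gaussian concentration, a
seminorm of a centered Gaussian element exceeds its mean by $\sigma x$ with
probability at most $e^{-x^2/2}$. Here $\sigma$ is the supremum of the seminorm on
the unit ball of the reproducing kernel Hilbert space, in our case
$\{h\in\HH_J:\|h\|_\HH\le s\}$. By Lemma~\ref{lem:samp},
$\sigma\lesssim sN^{-\alpha-1/2}$ in (i) and $\sigma\lesssim sK^{-1/2}N^{1-\alpha}$
in (ii).

For the means, note that the block $f_r$ has pointwise standard deviation
$\lesssim s(2^rN)^{-\alpha}$, and that its increments have standard deviation
$\lesssim s(2^rN)^{1-\alpha}|x-y|$. Dudley's entropy bound gives
\[
\Big(\EE\sup_{I_k}f_r^2\Big)^{1/2}\lesssim s(2^rN)^{-\alpha}\sqrt{\log(2+2^rN/K)} .
\]
The same holds for $f_r'$ with an extra factor $2^rN$. Summing over $r$, the means
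are $\lesssim sN^{-\alpha}$ in (i) and $\lesssim sN^{1-\alpha}\sqrt{\log N}$ in
(ii).
\end{proof}

\begin{lem}\label{lem:ls}
For $N\le K'$, continuous $f$ and $t>0$,
\[
\PP_f\big(\|\hat f_N-P_Nf\|_2>2|f-P_Nf|_K+t\big)\le5^Ne^{-nt^2/48}.
\]
In particular $\EE_{f_0}|\hat f_N-f_0|_K^2\lesssim N^{-2\beta}+N/n$ for
$f_0\in B^\beta$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:samp}(i), the Gram matrix of $\psi_1,\dots,\psi_N$ has its
spectrum in $[n/2,3n/2]$. The normal equations give
\[
\|\hat f_N-P_Nf\|_2\le\sqrt2|f-P_Nf|_K+2|v|/n,\qquad v_j=\sum_i\xi_i\psi_j(X_i).
\]
For a unit vector $u$, the sum $u^Tv$ has conditionally Gaussian increments with
total variance at most $3n/2$. Hence $\PP_f(u^Tv>nt/4)\le e^{-nt^2/48}$. Take a
union bound over a $1/2$-net of the sphere with at most $5^N$ points. The last
claim follows by integrating the tail and using Lemma~\ref{lem:samp}(i)--(ii).
\end{proof}

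\begin{lem}\label{lem:mass}
Let $f_0\ne0$ be continuous, let $\eta\in(0,1]$, and let $m=\lceil K^\mu\rceil$
with $\kappa=(\mu-1-2\alpha)/2>0$. There is a $c>0$ such that for large $K$ the
following holds for every realization of the design. For all $N\le K'$,
$N\le J\le\infty$, $s>0$ and $h\in\HH$,
\[
V(h)\ge cn\qquad\text{or}\qquad
\|h\|_\HH^2/s^2+\log\det(I+\eta\Gamma_{J,s})\ge\kappa N\log K .
\]
Consequently $\int e^{-\eta V/2}d\Pi_{J,s}\le K^{-\kappa N/2}$.
\end{lem}

\begin{proof}
Suppose $s^2\ge K^{-1-\kappa/2}$. We have $\Gamma_{J,s}\ge\Gamma_{N,s}$. By
Lemma~\ref{lem:samp}(i), the latter matrix has $N$ eigenvalues of size at least
$ns^2K^{-1-2\alpha}/2\ge K^{3\kappa/2}/2$. So the second alternative holds.

Suppose $s^2<K^{-1-\kappa/2}$. Uniform continuity gives
$\|f_0\|_X^2\ge n\|f_0\|_2^2/2$, and $\|h\|_\infty\lesssim\|h\|_\HH$. So for small
$c$, either $V(h)\ge cn$ or $\|h\|_\HH^2\ge c$. In the latter case
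$\|h\|_\HH^2/s^2\ge cK^{1+\kappa/2}\ge\kappa K\log K$.

The final claim follows from \eqref{eq:gauss} with $-V/2$ in place of $\ell$,
since $\eta cn\ge\kappa K\log K$ for large $K$.
\end{proof}

\end{document}
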